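# How Many Quantiles Does the Jackknife Need? A Sharp Threshold for Model Averaging in Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For least squares, jackknife model averaging behaves like Mallows model averaging. We ask whether this remains true for composite quantile regression with $K$ levels and $p$ regressors. Under a Gaussian design and local misspecification, we derive the limit of the delete-one criterion as the sample size grows. It is a Mallows criterion in which the dimension of each candidate model is perturbed by its own independent noise, an explicit functional of a Poisson hyperplane process. This noise vanishes if and only if $K/p^{3/2}\to\infty$. At the threshold it is Gaussian, with a variance that does not depend on the error distribution. Below the threshold, among candidates that differ by boundedly many regressors, the method stops averaging: all weight goes to one model, drawn independently of the evidence about the coefficients.

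## 1 Introduction

Composite quantile regression (CQR), due to Zou and Yuan (2008), fits one slope vector to several of the check losses of Koenker and Bassett (1978). When the regressors are uncertain, the fits of several models can be averaged. Hansen (2007) chose least squares weights by a Mallows criterion, and Hansen and Racine (2012) chose them by delete-one cross-validation (CV). The latter method is called jackknife model averaging (JMA). Lu and Su (2015) carried it over to quantile regression, and Wang and Zou (2019) to CQR.

The last two papers show that the prediction error of JMA, divided by that of the best weights, tends to one. Both errors contain the irreducible loss, so this does not describe the weights. Yu, Zhang and Liang (2024) and Zhao, Gong, Liao and Wan (2026) proved optimality of CV weights with that term removed, when all candidates are sufficiently misspecified. For least squares, the limit law of the weights is known in the local framework of Hjort and Claeskens (2003), where bias and variance compete (Liu, 2015). That law reflects the equivalence of delete-one CV with a deterministic penalty for smooth losses (Stone, 1977a).

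The check loss is not smooth. Its *expected* optimism still has the usual trace form (Burman and Nolan, 1995; Giessing and He, 2019). However, deleting one observation moves a sample quantile by a single spacing, and the resulting anomalies of CV and the jackknife are classical (Stone, 1977b; Shao and Wu, 1989). Pintelas (2026) computed the variance of CV for high-dimensional quantile regression, with a fixed number of folds and a smooth evaluation loss. We know of no limit law for the JMA weights under the check loss, even for one quantile.

CQR suggests a further question. Each added level makes the loss smoother, so how many levels are needed before the jackknife behaves as it does for least squares? We find the limit of the criterion for every $K$ and $p$, and prove that the answer is $K\gg p^{3/2}$.

Section 2 sets up the models, and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. The assumptions and proofs are in the Appendices.

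## 2 Model framework and estimator

### 2.1 Composite quantile regression

Let $(x_i,\varepsilon_i)$, $i\le n$, be IID, with $x_i\sim N(0,I_{\bar p})$ independent of $\varepsilon_i$, and let
$$y_i=x_i^T\beta_n+\varepsilon_i,\qquad \beta_n=\beta_0+\delta/\sqrt n .$$
Fix levels $0<\tau_1<\dots<\tau_K<1$. Let $b_k$ be the $\tau_k$ quantile of $\varepsilon$ and $f$ its density. Put $f_k=f(b_k)$ and $F=\sum_kf_k$. With $\rho_\tau(r)=r(\tau-1\{r\le0\})$ and $z_{ik}=(e_k,x_i)$, the CQR objective is
$$Q(\theta)=\sum_{i=1}^nL_i(\theta),\qquad L_i(\theta)=\sum_{k=1}^K\rho_{\tau_k}(y_i-z_{ik}^T\theta),$$
where $\theta$ lists the $K$ intercepts and the slopes. The gradient of one loss at the true parameter is $s=(\xi,\bar\xi x)$, where
$$J=(1\{\varepsilon\le b_k\})_{k\le K},\qquad \xi=J-\tau,\qquad \bar\xi=\textstyle\sum_k\xi_k .$$
Set $\gamma=\mathrm E\bar\xi^2/(KF)$.

### 2.2 Model averaging estimator

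Model $m\le M$ restricts the slopes to a subspace $\mathcal S_m\ni\beta_0$ of dimension $p_m\ge1$, with orthogonal projection $P_m$. The subspaces are distinct. After whitening, this covers subsets of correlated Gaussian regressors.

Let $\hat\theta_m$ minimize $Q$ in model $m$. For $w$ in the unit simplex $\mathcal W$, the averaging estimator is $\sum_mw_m\hat\theta_m$. Write $P(w)=\sum_mw_mP_m$.

## 3 Weight selection and asymptotic property

### 3.1 Leave-one-out CV criterion

Let $\hat\theta_{m,-i}$ be any minimizer of $Q-L_i$ in model $m$. The weight vector $\hat w$ of Wang and Zou (2019) minimizes
$$CV_n(w)=\frac1{nK}\sum_{i=1}^nL_i\Big(\sum_{m}w_m\hat\theta_{m,-i}\Big)$$
over $\mathcal W$. The case $K=1$ is the method of Lu and Su (2015).

### 3.2 The limiting penalty

Consider a model with $p$ slopes and put $d=K+p$. We construct the limit of its objective, magnified by $n$ around the fit. Call $z=(e_k,x)\in\mathbb R^d$ a vector with *level* $k$ and *mark* $x$. Let $\mu$ give mass $f_k$ to level $k$, with $N(0,I_p)$ marks. Then $A=\int zz^Td\mu=\operatorname{diag}(f_1,\dots,f_K,FI_p)$.

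Small nonzero residuals are represented by a Poisson process $\Pi$ of pairs $(t,z)$, $t\in\mathbb R$, with intensity $dt\,\mu(dz)$. Put
$$h(t,y)=(y\operatorname{sgn}t-|t|)_+,\qquad N(u)=\sum_{(t,z)\in\Pi}h(t,z^Tu).$$

Zero residuals are represented by a *basis* $(z_j,c_j)_{j\le d}$, independent of $\Pi$. Let $\alpha_k$ be the fractional part of $(n-1)\tau_k$.

- There are $p$ *extras*. Their levels are IID with probabilities $f_k/F$. Independently, their multipliers $c_j$ are IID uniform on $(0,1)$.
- Each level $k$ also has one *anchor*. Its multiplier in $[0,1)$ makes the multipliers at that level sum to $\alpha_k$ modulo one.
- Let $n_k$ count the members at level $k$. Given the levels and multipliers, the marks have density $\det(z_1,\dots,z_d)^2/(p!\prod_kn_k)$ with respect to IID $N(0,I_p)$ marks.

Let $\mathcal L_\alpha$ be the law of the nonnegative convex function
$$H(u)=\sum_{j}\{(z_j^Tu)_+-c_jz_j^Tu\}+N(u).\tag{3.1}$$
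Let $G(\sigma)=\max_u\{\sigma^Tu-H(u)\}$, with measurably chosen maximizer $u(\sigma)$. Define
$$T=K^{-1}\mathrm E_s\{s^Tu(J,\bar\xi x)\},\qquad \eta=(T-\mathrm ET)/\gamma .\tag{3.2}$$
Here $\mathrm E_s$ integrates over $\varepsilon$ and $x\sim N(0,I_p)$ with $H$ fixed.

### 3.3 Asymptotic property of the weights

**Theorem 3.1.** *Under Assumptions 1–2, with $K$, $\bar p$ and $M$ fixed, there are random variables $C_n$, free of $w$, such that*
$$\frac{2n}{\gamma}CV_n(w)-C_n\ \Rightarrow\ \mathcal C(w)=|Z-P(w)Z|^2+2\sum_{m=1}^Mw_m(p_m+\eta_m)$$
*in $C(\mathcal W)$. Here $Z\sim N\big(F\delta/(\mathrm E\bar\xi^2)^{1/2},I_{\bar p}\big)$, $\eta_m$ has the law (3.2) with $p=p_m$, and $Z,\eta_1,\dots,\eta_M$ are independent. Every weak limit point $w^*$ of $\hat w$, taken jointly with the criterion, minimizes $\mathcal C$. Moreover,*
$$\mathrm ET=K^{-1}\textstyle\sum_k\tau_k(1-\tau_k)/f_k+\gamma p.\tag{3.3}$$

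*Proof.* See Appendix F.

**Remark 1.** Without the $\eta_m$, $\mathcal C$ is the Mallows criterion, and (3.3) is the trace penalty. The jackknife thus charges the correct penalty on average. Its errors are independent even for nested models, so the noise due to shared regressors does not cancel.

We next vary $K$ and $p$ in this limit law. Let $\zeta,\zeta'$ be independent copies of $\bar\xi/K$. With $0/0=0$, put
$$\lambda=\frac{p^{3/2}}K,\qquad \varsigma^2=\frac{\lambda}{(\mathrm E\zeta^2)^2}\ \mathrm E\frac{\zeta^2\zeta'^2}{\sqrt{2\pi(\zeta^2+\zeta'^2)}} .$$

**Theorem 3.2.** *Along any sequence of problems satisfying Assumptions 1–3:*

*(i) $\eta\to0$ in probability if and only if $\lambda\to0$.*

*(ii) If $p\to\infty$, $K\ge p$ and $\liminf\lambda>0$, then $\eta/\varsigma\Rightarrow N(0,1)$.*

*(iii) If $\lambda\to\infty$, then $\sup_y\Pr(|\eta-y|\le y_0)\to0$ for every $y_0>0$.*

*Proof.* See Appendix G.

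**Corollary 3.1.** *Consider such a sequence with $p=\bar p$. Suppose that $M$ and the codimension of $\bigcap_m\mathcal S_m$ are fixed, and that $\delta$ is bounded.*

*(i) $\mathcal C$ differs from the Mallows criterion by $o_p(1)$, uniformly on $\mathcal W$, if and only if $\lambda\to0$.*

*(ii) If $\lambda\to\infty$, then with probability tending to one, $w^*$ puts all its weight on $m^*=\arg\min_m(p_m+\eta_m)$. The index $m^*$ is independent of $Z$, and its law does not depend on $\delta$. If also $K\ge p$, or all $p_m$ are equal, then $\Pr(m^*=m)\to1/M$.*

*Proof.* See Appendix G.

**Remark 2.** Part (ii) includes every fixed $K$. It does not contradict the optimality theorems cited above, because the prediction errors of the candidates here differ by $O_p(1/n)$.

## 4 Examples

### 4.1 Equally spaced levels

Let $\tau_k=k/(K+1)$ and $K\to\infty$. Then $\zeta$ tends to the uniform law on $(-1/2,1/2)$, and direct integration gives
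$$\frac{\varsigma^2}{\lambda}\to\frac{18\{\sqrt2-\log(1+\sqrt2)\}}{5\sqrt{2\pi}}\approx0.765 .$$
In the range of Theorem 3.2(ii), the jackknife therefore miscounts the regressors of each model by a normal error with standard deviation about $0.875\,p^{3/4}K^{-1/2}$.

### 4.2 Two nested models

Let model 2 add $q$ regressors to model 1, and let $W=|(P_2-P_1)Z|^2$ be their limiting Wald statistic. Then
$$w_2^*=\min\Big\{1,\Big(1-\frac{q+\eta_2-\eta_1}{W}\Big)_+\Big\}.$$
The Mallows weight $(1-q/W)_+$ never equals one. In contrast, if $p\to\infty$ and $\varsigma\to\varsigma_0\in(0,\infty)$, then $\Pr(w_2^*=1)\to\Phi(-q/(\sqrt2\varsigma_0))$, even when the added regressors are useless. If $p\le K\ll p^{3/2}$, they are discarded with probability tending to $1/2$, however large their fixed noncentrality.

## 5 Conclusions

Combining quantiles does restore the equivalence of jackknife and Mallows averaging, and this happens exactly when $K\gg p^{3/2}$. The dimension that matters includes the regressors shared by all candidates.

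The results have three limitations. The design is Gaussian and the errors are homoscedastic. The sample size tends to infinity before $K$ and $p$, and no joint rate is given. For $K<p$ we prove that the noise diverges with $p$, but we do not determine its order.

## Appendix A Assumptions and Lemmas

**Assumption 1.** The model of Section 2 holds. The density $f$ is bounded, and is positive and Lipschitz near each $b_k$.

**Assumption 2.** The levels are rational, and $n\to\infty$ through a residue class on which each $\alpha_k$ is constant and nonzero.

**Assumption 3.** For fixed $c,C>0$: (i) $c\le f_k\le C$; (ii) $\mathrm E\bar\xi^2\ge cK^2$; (iii) for every $\nu>0$, at most $C\nu K$ of the $\alpha_k$ lie within $\nu$ of an integer.

**Remark 3.** Assumption 2 is the usual condition for unique sample quantiles of $n-1$ observations. Assumption 3 is automatic for a single problem, so it only imposes uniformity along sequences. Wang and Zou (2019) have a counterpart of part (i). Parts (ii) and (iii) hold for $\tau_k=k/(K+1)$ when $n-1$ is coprime to $K+1$. They persist if a fixed fraction of the levels is trimmed at each end, and then (i) holds for every positive continuous density.

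We use the following standard facts about a Poisson process with intensity $\mathfrak m$ (Last and Penrose, 2017).

- Mecke's formula: $\mathrm E\sum_{y\in\Pi}g(y,\Pi)=\int\mathrm Eg(y,\Pi\cup\{y\})\,d\mathfrak m$ for $g\ge0$.
- The Poincaré inequality: $\operatorname{Var}X(\Pi)\le\int\mathrm E\{X(\Pi\cup\{y\})-X(\Pi)\}^2d\mathfrak m$.
- By the Laplace functional, for $g\ge0$ we have $\sum_\Pi g\ge\int g\,d\mathfrak m-(2r\int g^2d\mathfrak m)^{1/2}$ with probability at least $1-e^{-r}$.

Write $u=(a,v)$ and $\sigma=(\sigma_a,\sigma_v)$ for the intercept and slope parts. Put $\bar a=|a|/\sqrt K$ and $\kappa=d/K\le2p$. In Appendices B, E and G, constants depend only on those of Assumption 3. Elsewhere the problem is fixed.

**Lemma A.1.** *For each $L\ge C\log(2d)$ there is an event, depending only on $\Pi$ and of probability at least $1-e^{-L}$, on which the following holds. Replace the basis in (3.1) by any family with at most $n_*\le p+1$ members per level, arbitrary marks, and multipliers in $[0,1]$. If $|\sigma_a|_\infty\le L$ and $|\sigma_v|\le LK\sqrt p$, then $G(\sigma)$ is attained, and every maximizer satisfies*
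$$|v|\le r:=L^2\sqrt{p\kappa},\qquad |a|_\infty\le B:=C(n_*+L^{5/2}p^{2/3}\kappa^{1/3}),$$
$$N(u)\ge\tfrac12u^TAu-C\Big\{dL\Big(\sum_k|a_k|^3+K|v|^3\Big)\Big\}^{1/2}-1.\tag{A.1}$$

*Proof.* See Appendix B.

Write $X\prec y$ if $\Pr(|X|>yL^C)\le e^{-L}$ for all $L\ge C\log(2d)$. Write $y\lesssim y'$ if $y\le y'\log^C(2d)$. If $X\prec y$, every fixed $L^q$ norm of $X$ is $\lesssim y$. Binomial tails give $\max_kn_k\prec\kappa$. Hence, for $\sigma=(\sigma_a,\omega x)$ with $|\sigma_a|_\infty\le2$, $|\omega|\le2K$ and an independent $x\sim N(0,I_p)$,
$$|v(\sigma)|\prec\sqrt{p\kappa},\qquad|a(\sigma)|_\infty\prec p^{2/3}\kappa^{1/3}.\tag{A.2}$$

The *reference law* of the basis has the same levels and multipliers but IID Gaussian marks. Subtract each anchor from the extras at its level. This shows that, under the reference law and given the levels, $\det^2/\prod_kn_k$ is a product of independent $\chi^2_1,\dots,\chi^2_p$ variables. The density in Section 3.2 therefore has mean one and second moment $(p+1)(p+2)/2$. By the Cauchy–Schwarz inequality, any bound $X\prec y$ passes from the reference law to the true law.

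Call $\sigma$ *regular* if $\alpha+\sigma_a$ has no integer coordinate. Within a model we use orthonormal coordinates on $\mathcal S_m$.

**Lemma A.2.** *Fix regular $\sigma_1,\dots,\sigma_M$. Let $\tilde\theta_m$ minimize $\tilde Q_m(\theta)=Q(\theta)+\{(\tau,0)-\sigma_m\}^T\theta$ in model $m$. Put $H_{mn}(u)=n\{\tilde Q_m(\tilde\theta_m+u/n)-\tilde Q_m(\tilde\theta_m)\}$ and $\ell=n^{1/100}$. One can construct $H_m\sim\mathcal L_{\alpha+\sigma_{m,a}}$, independent of each other and of $(\tilde\theta_1,\dots,\tilde\theta_M)$, such that with probability tending to one every $\tilde\theta_m$ is unique and $H_{mn}=H_m$ on $\{|u|\le\sqrt\ell\}$.*

*Proof.* See Appendix C.

**Lemma A.3.** *Let $H\sim\mathcal L_\alpha$ and let $\sigma$ be regular. Then $u(\sigma)$ is almost surely unique, and*
$$\Theta_\sigma H(y):=H(u(\sigma)+y)-H(u(\sigma))-\sigma^Ty$$
*has law $\mathcal L_{\alpha+\sigma_a}$. With $\pi_k=(1-f_k/F)^p$,*
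$$\mathrm Ev(\sigma)=\sigma_v/F,\qquad f_k\mathrm Ea_k(\sigma)=(1-\pi_k)\sigma_k+\pi_k\lfloor\alpha_k+\sigma_k\rfloor.\tag{A.3}$$

*Proof.* See Appendix D.

**Lemma A.4.** *Let $K\ge p$, $|\sigma_a|_\infty\le2$ and $|\omega|\le2K$. With $u_0=(0,v_0)$ and $v_0=\omega x/F$, define*
$$Y(\sigma_a,\omega)=K^{-1}\mathrm E_xG(\sigma_a,\omega x),\qquad Y^0(\omega)=-K^{-1}\mathrm E_x\{N(u_0)-\tfrac12F|v_0|^2\}.$$
*Then $\operatorname{Var}(Y-Y^0)\le\vartheta^2:=p^{17/12}\log^C(2d)/K$.*

*Proof.* See Appendix E.

## Appendix B Proof of Lemma A.1

Put $\Lambda=e^L$. Each of the following fails with probability at most $e^{-2L}$.

(a) Points with $|t|>\Lambda^2$ satisfy $1+|x|<|t|^{1/2}$. There are at most $\Lambda^3$ other points, called *near*, and their marks have norm at most $\Lambda$.

(b) Every set $I$ of near points satisfies $\sum_I(x^Tv)^2\le C(p+|I|L)|v|^2$ for all $v$.

(c) At each level and for all $y\ge CL$, both $(0,y/2]$ and $[-y/2,0)$ contain at least $cy$ points.

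(d) Inequality (A.1) holds throughout the box $|a|_\infty,|v|\le\Lambda$.

Statements (a) and (c) follow from Poisson tails and $\mathrm E|x|^8\le Cp^4$. For (b), an $i\times p$ Gaussian matrix has norm above $\sqrt i+\sqrt p+\sqrt{12iL}$ with probability at most $e^{-6iL}$, and there are at most $\Lambda^{3i}$ sets of size $i$.

For (d), note that $\int h\,dt\,d\mu=\frac12u^TAu$ and $\int h^2dt\,d\mu\le C(\sum|a_k|^3+K|v|^3)$. Apply the lower tail bound on a grid of mesh $\Lambda^{-10}$, which has $e^{O(dL)}$ points. By (a), only near points contribute on the box, and both sides of (A.1) are $\Lambda^6$-Lipschitz there.

Fix $v$ with $|v|\le r$. Then $H$ separates in the $a_k$. Suppose its left derivative in $a_k$ at some $y\in(0,\Lambda]$ is at most $L$. Counting points at level $k$,
$$\#\{0<t<y+x^Tv\}-\#\{y+x^Tv\le t<0\}\le L+n_* .$$
If $y\ge C(L+n_*)$, then (c) forces at least $cy/2$ near points to satisfy $x^Tv\le-y/2$. By (b), $y^3\le C(p+yL)r^2$. Thus in all cases
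$$y\le C\{L+n_*+(pr^2)^{1/3}+r\sqrt L\}\le B<\Lambda .$$
The same argument applies to negative $y$. So optimal intercepts exist for this $v$, and they satisfy $|a|_\infty\le B$.

Suppose now that $|v|=r$, that $a$ is optimal for $v$, and that $\sigma^Tu\ge H(u)$. Since $H\ge N$, (d) gives
$$\bar a^2+r^2\le C\big[L\bar a+L\sqrt p\,r+\{\kappa L(B\bar a^2+r^3)\}^{1/2}+1\big].$$
Hence $r^2\le C\{L^2p+\kappa LB+(\kappa Lr^3)^{1/2}\}\le CL^{7/2}p\kappa$, which contradicts $r^2=L^4p\kappa$.

The concave function $v\mapsto\sup_a\{\sigma^Tu-H(u)\}$ is therefore negative on $|v|=r$. It is nonnegative at zero, so all its maximizers lie inside the sphere. ∎

## Appendix C Proof of Lemma A.2

**Step 1: first-order behaviour.** By equivariance take $\beta_0=0$. Let $s_i$ be the gradient of $L_i$ at $\theta_n=(b,\beta_n)$, and put $S_n=n^{-1/2}\sum s_i$. Uniformly on compact sets (Knight, 1998; Zou and Yuan, 2008),
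$$Q(\theta_n+g/\sqrt n)-Q(\theta_n)=S_n^Tg+\tfrac12g^TAg+o_p(1).\tag{C.1}$$
With $D_n=\delta-S_{n,v}/F$, convexity gives
$$\tilde g_m:=\sqrt n\{\tilde\theta_m-(b,0)\}=\big((-S_{n,k}/f_k)_{k\le K},\,P_mD_n\big)+o_p(1).\tag{C.2}$$
This persists after adding a linear term with coefficient $o_p(\sqrt n)$. The limit of $D_n$ is a nondegenerate Gaussian vector. At an arbitrarily small cost in probability, we may therefore confine $\tilde g=(\tilde g_m)$ to a compact set on which the $M$ slope parts are distinct.

At a vertex of the set of minimizers of $\tilde Q_m$, almost surely exactly $K+p_m$ pairs $(i,k)$ have zero residual. They belong to distinct observations, and their vectors $z_j$ are linearly independent. There are multipliers $c_j\in[0,1]$ for which
$$\sum_{\text{other }(i,k)}(1\{y_i<z_{ik}^T\tilde\theta_m\}-\tau_k)z_{ik}+\sum_j(c_j-\tau_{k_j})z_j+(\tau,0)-\sigma_m\tag{C.3}$$
vanishes. Its $k$th coordinate shows that the multipliers at level $k$ sum to $\alpha_k+\sigma_{m,k}$ modulo one. Also, $H_{mn}$ has exactly the form (3.1), with points $(t,z)=(n\times\text{residual},z_{ik})$.

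Call this basis, together with the points having $|t|\le\ell$, the *configuration* of model $m$. With probability tending to one, it determines $H_{mn}$ on $|u|\le\sqrt\ell$, and the same holds for $H_m$. It suffices to show that the joint law of $\tilde g$ and the configurations is within $o(1)$, in total variation, of the claimed product law.

**Step 2: a random tilt changes nothing.** We borrow the objective perturbation of Chaudhuri, Monteleoni and Sarwate (2011). Let $U=(U_m)$ be independent of the data, with density $\varpi(U)\propto\exp(-|U|/n^{1/8})$ on $\prod_m(\mathbb Z^K\times\mathbb R^{p_m})$. We claim that subtracting $U_m^T\theta$ from each $\tilde Q_m$ changes the joint law by $o(1)$.

By compactness it suffices to work on the event that $\tilde g$ lies near a given $g^\circ$. Choose $x^\circ$ so that, for each $k$, the $M$ numbers $(e_k,x^\circ)^Tg_m^\circ$ are distinct. Let $x$ range over a small ball $\mathcal B$ about $x^\circ$, and $g$ over a small product neighbourhood $O$ of $g^\circ$. The $KM$ values of $\varepsilon$ that give a zero residual then range over disjoint intervals, with gaps of at least $cn^{-1/2}$. Interlace these with intervals $I_0,\dots,I_{KM}$, each of probability of order $n^{-1/2}$.

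Call observation $i$ *spare* if $(x_i,\varepsilon_i)$ lies in some cell $\mathcal B\times I_l$. On $O$, the spare observations contribute affine terms to the objectives. Their joint gradient $V$ is linear in the cell counts $N_l$ and the cell sums $X_l$ of the regressors. Given the other observations, the fits and configurations on an inner neighbourhood of $g^\circ$ are a function of $V$. After tilting they are the same function of $V-U$.

Consider the two cells adjacent to the threshold $(m,k)$. Transferring one count between them changes only coordinate $(m,k)$ of $V$, by one. Transferring a vector between their sums changes only the slope block of model $m$, by the projection of that vector. So a shift of $V$ by $U$ is induced by a shift of $(N_l,X_l)$ of size $O(|U|)$ that preserves $\sum N_l$.

This total is of order $\sqrt n$. Given the total, the counts are multinomial, and each $X_l$ is a sum of bounded IID vectors with a density. Use the multinomial local limit theorem and the central limit theorem in total variation (Prokhorov, 1952). They show that shifts of size $o(n^{1/4})$ change the law of $(N_l,X_l)$ by $o(1)$. Since $U=O_p(n^{1/8})$, the claim follows.

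**Step 3: the density of the tilted fits.** Expression (C.3) now equals $U_m$. For a given vertex, choose one member of each level as its anchor. The multipliers of the $p_m$ extras determine those of the anchors, and hence $U_m$. This map is injective, with Jacobian $|\det(z_j)|$. Since $U$ has a density and $\sigma_m$ is regular, all multipliers lie in $(0,1)$ almost surely. The minimizer is therefore unique.

Changing variables from the basis responses to $\theta_m$ gives a second factor $|\det(z_j)|$. Summation over bases goes back to Koenker and Bassett (1978), and Knight (2008) studied the limiting basis of a single regression quantile.

Restrict for now to the event that the $M$ bases use disjoint observations. List each basis in random order, and let $\mathcal X$ be the remaining sample. The fits, bases and $\mathcal X$ have joint density
$$\Gamma_n\,\varpi(U)\prod_m\Big\{\det(z_j)^2\prod_jf(z_j^T\theta_m-x_j^T\beta_n)\Big\}.\tag{C.4}$$
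The dominating measure is Lebesgue for the fits and the free multipliers, counting for the levels, Gaussian for the basis regressors, and the IID law for $\mathcal X$. The constant $\Gamma_n$ is at most polynomial in $n$.

Given $\theta$, call an observation of $\mathcal X$ *close* if one of its residuals has size at most $\ell/n$. Form $\mathcal X'$ by replacing each close observation with an independent draw conditioned not to be close. Under the IID law, $\mathcal X'$ is independent of the close observations. Let $U'$ list the gradients at the $\theta_m$ of the total loss of $\mathcal X'$.

Outside a set of superpolynomially small measure, there are at most $\ell^2$ close observations and all regressors have norm at most $\log n$. There $|U-U'|\le C\ell^2\log n=o(n^{1/8})$. Replacing $\varpi(U)$ by $\varpi(U')$, and each value of $f$ by its $f_k$, thus multiplies (C.4) by $1+o(1)$ uniformly. The exceptional set has negligible mass under both densities.

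Under the new density, the bases are independent of each other and of everything else. Each has density proportional to $\det^2\prod_jf_{k_j}$. Integrating the marks and counting the orderings gives the multiplicities a weight proportional to $\prod_kf_k^{n_k}/(n_k-1)!$. This is the basis law of Section 3.2.

Given $\theta$, the close observations form a binomial process independent of $\mathcal X'$. The slopes of different models differ by at least $cn^{-1/2}$. So the expected number of observations close to two models is $O(\ell^2/\sqrt n)$, and a basis observation is close to another model with probability $o(1)$. By Poisson approximation and the Lipschitz property of $f$, the $M$ point processes are within $o(1)$, in total variation, of independent Poisson processes of intensity $dt\,d\mu$ on $|t|\le\ell$. This is uniform in $\theta$, and gives the product law on the event of disjoint bases.

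**Step 4: the bases are disjoint.** Apply Step 3 to model $m$ alone, for which the restriction is vacuous. Up to $o_p(1)$, $D_n$ is a function of $\mathcal X'$. Hence a basis regressor $x_j\in\mathbb R^{\bar p}$ and $D_n$ converge to independent limits with densities. By (C.2), $\sqrt n$ times the residual of this observation in model $m'$, at the same level, is $x_j^T(P_m-P_{m'})D_n+o_p(1)$. Its limit is almost surely nonzero. Residuals at the other levels stay away from zero. ∎

## Appendix D Proof of Lemma A.3

Apply Lemma A.2 to one model, first with tilt $0$ and then with tilt $\sigma$. The second local objective is obtained from the first by $\Theta_\sigma$. By Lemma A.1, with probability tending to one, all maximizers for $H$ lie in $|u|<\sqrt\ell/2$. By convexity they then coincide with the maximizers for the first local objective. Uniqueness follows, and $\Theta_\sigma H$ has the stated law on every ball.

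Let $\chi(y)\propto(1+|y|^2)^{-2d}$ be a probability density on $\mathbb R^d$, and let $\chi_R$ be its dilation by $R\ge1$. Define
$$g_R(H)=\int\{\nabla H(y)-Ay\}\chi_R(y)\,dy .$$
Since $\mathrm E\nabla N(y)=Ay$ and $\chi$ is symmetric, $\mathrm Eg_R(H)=\mathrm E\sum_j(\frac12-c_j)z_j$. The slope part vanishes by symmetry of the marks. If $n_k\ge2$, each multiplier at level $k$ is uniform. So the $k$th coordinate is $\pi_k(\frac12-\alpha_k)$. The same formula holds for $\Theta_\sigma H$, with the fractional part of $\alpha_k+\sigma_k$.

Writing $u=u(\sigma)$, we have
$$g_R(\Theta_\sigma H)-g_R(H)=Au-\sigma+\int\{\nabla H(y)-Ay\}\{\chi_R(y-u)-\chi_R(y)\}\,dy .$$
Here $\|\nabla H(y)-Ay\|_{L^2}\le C(1+|y|)^{1/2}$, and $|\chi_R(y-u)-\chi_R(y)|\le CR^{-1}(1+|u|)^C\chi_R(y)$. All moments of $u$ are finite by Lemma A.1. The last integral therefore has expectation $O(R^{-1/2})$. Taking expectations and letting $R\to\infty$ gives (A.3). ∎

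## Appendix E Proof of Lemma A.4

Write $u=u(\sigma_a,\omega x)$. Expectations include $x$. Since $\kappa\le2$, (A.2) gives $|v|\prec p^{1/2}$ and $|a|_\infty\prec p^{2/3}$.

**Step 1: $u$ is close to $u_0$.** Let $\mathcal E=\{\frac12u^TAu-N(u)\}_+$. By (A.1), $\mathcal E\le XK(p^{1/3}\bar a+p^{3/4})$ with $X\prec1$. The inequality $N(u)-\sigma^Tu\le H(u_0)-\sigma^Tu_0$ yields
$$\tfrac12(u-u_0)^TA(u-u_0)\le\sigma_a^Ta+\mathcal E+\{H(u_0)-\tfrac12F|v_0|^2\}.$$
In the braces, the basis contributes $\prec K\sqrt p$, because $x$ is independent of it. The centred Poisson sum has variance at most $CKp^{3/2}$. Absorbing the terms linear in $\bar a$, we obtain
$$\big\|\bar a^2+|v-v_0|^2\big\|_{L^2}\lesssim p^{3/4},\qquad \mathrm E\mathcal E\lesssim Kp^{3/4}.\tag{E.1}$$

**Step 2: the variance given the basis.** Add a point $(t,z)$ to $\Pi$. Let $u^+$ be the new maximizer and $\Delta$ the decrease in $G$. Abbreviate $h(t,z^Tu)$ to $h_u$. Optimality gives $0\le h_{u^+}\le\Delta\le h_u$. By the Poincaré and Jensen inequalities,
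$$\mathrm E\operatorname{Var}(Y-Y^0\mid\text{basis})\le\frac2{K^2}\,\mathrm E\int\{(h_{u_0}-h_u)^2+(h_u-\Delta)^2\}\,dt\,d\mu .$$
We have $\int\{h(t,y)-h(t,y')\}^2dt\le(y-y')^2(|y|+|y'|)$. So the first term has expected integral at most
$$CK\,\mathrm E\{(\bar a^2+|v-v_0|^2)(|a|_\infty+|v|+|v_0|)\}\lesssim Kp^{3/4+2/3}=Kp^{17/12}.$$
For the second term, Mecke's formula gives
$$\mathrm E\int(h_u-\Delta)\le\mathrm E\int(h_u-h_{u^+})=\mathrm E\{\tfrac12u^TAu-N(u)\}\le\mathrm E\mathcal E .$$
Put $B'=p^{2/3}\log^C(2d)$. Since $0\le h_u-\Delta\le|z^Tu|$,
$$\mathrm E\int(h_u-\Delta)^2\le B'\,\mathrm E\mathcal E+\mathrm E\int|z^Tu|^31\{|z^Tu|>B'\}\,d\mu .$$
For large $C$, the last term is at most one by (A.2). By (E.1), the mean conditional variance is $\lesssim p^{17/12}/K$.

**Step 3: the effect of the basis.** Let $\psi=\mathrm E(Y\mid\text{basis})$, and note that $\mathrm E(Y^0\mid\text{basis})=0$. Changing the marks from $(x_j)$ to $(x_j')$ changes $G$ by at most $\max(|v|,|v'|)\sum_j|x_j-x_j'|$. The bound on $v$ in Lemma A.1 is uniform in the marks. So $\psi$ is Lipschitz in the array of marks, with constant $\lesssim\sqrt{p/K}$.

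Let $\bar\psi$ be the reference mean of $\psi$ given the levels and multipliers. Gaussian concentration gives $\psi-\bar\psi\prec\sqrt{p/K}$ under the reference law, and hence under the true law.

Finally, $\bar\psi$ is a function of the $p$ IID level–multiplier pairs of the extras. Resampling one pair affects that extra and at most two anchors. Remove these members, and let $G^-$ and $u^-$ be the resulting value and maximizer. Both before and after resampling,
$$0\le G^--G\le\textstyle\sum_{\text{removed}}|z_j^Tu^-| .$$
Under the reference law, $u^-$ is independent of the removed marks. By Lemma A.1, the change in $\bar\psi$ has $L^2$ norm $\lesssim p^{2/3}/K$. The Efron–Stein inequality gives $\operatorname{Var}\bar\psi\lesssim p^{7/3}/K^2\le p^{4/3}/K$. ∎

## Appendix F Proof of Theorem 3.1

Apply Lemma A.2 with all $\sigma_m=0$, adding the full model to the list if necessary. By (C.2), $D_n$ is asymptotically independent of $(H_m)$.

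By Lemma A.1 and the Borel–Cantelli lemma, there is a finite random $\Gamma$ such that all maximizers for the $H_m$ satisfy $|u(\sigma)|\le\Gamma(1+|\sigma|)^3$. Consequently $H_m(u)\ge r|u|-\Gamma(1+r)^4$ for all $r>0$. Take $r=\log^2n$. With probability tending to one, every $L_i$ is $C\log n$-Lipschitz. Convexity then shows that all the vectors $u_{mi}=n(\hat\theta_{m,-i}-\tilde\theta_m)$ have norm below $\sqrt\ell$.

Call $i$ *ordinary* if $|\varepsilon_i-b_k|>n^{-1/2}\log^2n$ for every $k$. With probability tending to one, each ordinary $L_i$ is affine, with gradient $s_i$, on a ball containing all the fits and their $\sqrt\ell/n$-neighbourhoods. Since $Q-L_i=\tilde Q_m-(\tau,0)^T\theta-L_i$, the vector $u_{mi}$ is then a maximizer for $H_m$ at $\sigma=(J_i,\bar\xi_iP_mx_i)$.

There are $O_p(\sqrt n\log^2n)$ other indices. Their displacements contribute $O_p(n^{-1/2}\sqrt\ell\log^3n)=o_p(1)$ to $nCV_n$. Hence, uniformly in $w$,
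$$nCV_n(w)=\frac1KQ\Big(\sum_mw_m\tilde\theta_m\Big)+\sum_m\frac{w_m}{nK}\sum_{i\text{ ordinary}}s_i^Tu_{mi}+o_p(1).\tag{F.1}$$

Fix $m$, a value of $J$, and a radius $R$. The ball $|x|\le R$ splits into finitely many convex sets on which the set of maximizers at $(J,\bar\xi P_mx)$ is constant. Their number and the size of the maximizers are tight. By Lemma A.3 and Fubini's theorem, the sets with more than one maximizer are Gaussian null.

Empirical measures of an absolutely continuous law converge uniformly over convex sets (Ranga Rao, 1962). The same holds with the weights $s_i$, by approximating them on small cubes. Observations with $|x_i|>R$ contribute at most $C\Gamma n^{-1}\sum_i(1+|x_i|)^41\{|x_i|>R\}$. Letting $n\to\infty$ and then $R\to\infty$, the coefficient of $w_m$ in the second term of (F.1) is $T(H_m)+o_p(1)$.

By (C.1) and (C.2), the first term of (F.1) is $\frac F{2K}|D_n-P(w)D_n|^2+o_p(1)$, plus a term free of $w$. Also $FD_n/(\mathrm E\bar\xi^2)^{1/2}\Rightarrow Z$. This proves the convergence. The claim about $\hat w$ follows by compactness of $\mathcal W$.

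Finally, (A.3) gives $\mathrm Eu(\sigma)=A^{-1}\sigma$ whenever $\sigma_a\in\mathbb Z^K$. Substituting in (3.2) yields (3.3). ∎

## Appendix G Proofs of Theorem 3.2 and Corollary 3.1

By Assumption 3, $\gamma$ is bounded away from zero and infinity, $\Pr(|\bar\xi|\ge cK)\ge c$, and $\varsigma^2\asymp\lambda$.

**Step 1: the intercept part, for $K\ge p$.** Fix $J$, and let $0<\nu<1$ be rational. Evaluating $u$ at $(J,\bar\xi x)$, put
$$X_1=K^{-1}\mathrm E_x(\xi^Ta),\qquad X_2=K^{-1}\mathrm E_x(\bar\xi x^Tv).$$
Then $T$ is the average of $X_1+X_2$ over $J$.

By convexity, $X_1\le X':=\nu^{-1}\{Y(J+\nu\xi,\bar\xi)-Y(J,\bar\xi)\}$. Integrating (A.3) along this segment and using Assumption 3(iii) gives $\mathrm E(X'-X_1)\le C\nu$. Since $Y^0$ does not depend on $\sigma_a$, Lemma A.4 gives $\operatorname{sd}X'\le2\vartheta/\nu$. Therefore
$$\mathrm E|X_1-\mathrm EX_1|\le C(\nu+\vartheta/\nu).\tag{G.1}$$

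**Step 2: the slope part, for $K\ge p$.** We have $X_2=\omega\,\partial_\omega Y(J,\omega)$ at $\omega=\bar\xi$. The argument of Step 1 would lose a factor $p$ here, so we use stationarity instead.

On $L^2(\mathcal L_\alpha)$ define $(\mathsf P_tX)(H)=\mathrm E_xX(\Theta_{(0,\sqrt tx)}H)$. By Lemma A.3, these shifts form a measure-preserving group. Thus $(\mathsf P_t)$ is a semigroup of self-adjoint contractions, and $\mathsf P_t=\mathsf P_{t/2}^2\ge0$. Put $Y_t=Y(0,\sqrt t)$. The identity
$$G(\sigma+\sigma')=G(\sigma)+\sigma'^Tu(\sigma)+G(\sigma')\circ\Theta_\sigma$$
gives $Y_{t+t'}=Y_t+\mathsf P_tY_{t'}$ and $Y(J,\sqrt t)=G(J,0)/K+Y_t\circ\Theta_{(J,0)}$.

Write $\nu=j/i$ with integers $i,j$, and let $\mathsf S=\mathsf P_{t/i}$. Then $Y_t=(I+\dots+\mathsf S^{i-1})Y_{t/i}$, and
$$i(Y_{t+t/i}-Y_t)-\nu^{-1}(Y_{t+\nu t}-Y_t)=i\mathsf S^i\Big(I-\frac{I+\dots+\mathsf S^{j-1}}j\Big)Y_{t/i}.$$
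For $q\in[0,1]$, the polynomial on the right is nonnegative and at most
$$\nu i^2q^i(1-q)\le\nu iq^{i/2}\le\nu(1+\dots+q^{i-1}).$$
It vanishes at $q=1$, so we may centre $Y_{t/i}$. The spectral theorem, followed by Fatou's lemma as $i\to\infty$, gives the dimension-free bound
$$\|t\,\partial_tY_t-\nu^{-1}(Y_{t+\nu t}-Y_t)\|_{L^2}\le\nu\operatorname{sd}Y_t.\tag{G.2}$$
Since $\Theta_{(J,0)}$ preserves $\mathcal L_\alpha$, the left side is unchanged when $Y_t$ is replaced by $Y(J,\sqrt t)$.

Let $\tilde\Pi$ be the compensated Poisson process and $\phi$ the standard normal density. For a point with mark $x'$, put $\varrho=|\omega||x'|/F$. With $\Psi(y)=\int(g-|y|)_+\phi(g)\,dg$,
$$Y^0(\omega)=-\frac1K\int\varrho\,\Psi(t/\varrho)\,d\tilde\Pi,\qquad\omega\,\partial_\omega Y^0(\omega)=-\frac1K\int\varrho\,\phi(t/\varrho)\,d\tilde\Pi .$$
These variables, and $(\omega\partial_\omega)^2Y^0$, have $L^2$ norm at most $C\sqrt\lambda$. In (G.2), centre the variables and use Lemma A.4 to replace the difference quotient of $Y$ by that of $Y^0$. Taylor's formula then replaces the latter by the derivative of $Y^0$. Combining this with (G.1) and averaging over $J$,
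$$\mathrm E|T-\mathrm ET-T^0|\le C\{\nu(1+\sqrt\lambda)+\vartheta/\nu\},\qquad T^0=-\frac1K\int\mathrm E_\varepsilon\{\varrho\,\phi(t/\varrho)\}\,d\tilde\Pi,\tag{G.3}$$
where now $\varrho=|\bar\xi||x'|/F$.

**Step 3: consequences for $K\ge p$.** If $K\to\infty$, then $\vartheta=o(1+\sqrt\lambda)$. Indeed, $\vartheta^2\lesssim\lambda p^{-1/12}$ handles $K\le p^2$, and $\vartheta^2\lesssim K^{-7/24}$ handles $K>p^2$. Letting $\nu\to0$ slowly makes the bound in (G.3) $o(1+\sqrt\lambda)$.

Since $\int\phi(t/\varrho)\phi(t/\varrho')\,dt=\varrho\varrho'/\sqrt{2\pi(\varrho^2+\varrho'^2)}$,
$$\operatorname{Var}T^0=\gamma^2\varsigma^2\,\mathrm E|x|^3/p^{3/2}.$$
If $\lambda\to0$, then $K\to\infty$ and eventually $K\ge p$, so $\eta\to0$.

The cube of the integrand of $T^0$ has absolute integral at most $Cp^2/K^2=C\lambda^{3/2}p^{-1/4}K^{-1/2}$. Expanding the characteristic function shows that $T^0$ is asymptotically normal. As $\mathrm E|x|^3/p^{3/2}\to1$, this proves (ii), and also (iii) for $K\ge p$.

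**Step 4: an anti-concentration bound.** We use the coupling method of Chatterjee (2019). Dilating the coordinates $t$ of $\Pi$ by $1+\nu\le2$ multiplies every $u(\sigma)$, and hence $T$, by $1+\nu$.

Let $L\ge C\log(2d)$. By (A.2), there is $R'=L^Cp^{2/3}\kappa^{1/3}$ such that $2u(J,\bar\xi x)$ lies in the box $|a|_\infty,|v|\le R'$ with probability at least $1-e^{-L}$. Put $R=LR'$. Let $u^R$ be a maximizer over the box after the points with $|t|>R$ are deleted, and define $T^R$ from $u^R$ as in (3.2).

The deleted points are independent of $u^R$. By Gaussian tails, the expected number of them with $h(t,z^Tu^R)>0$ is at most $e^{-L}$. If there are none and $u$ lies in the box, then $u^R=u$. The Cauchy–Schwarz inequality gives $\mathrm E|T-T^R|\le e^{-L/4}$. The same holds for the dilated process.

On $|t|\le R$, the two Poisson laws are at total variation distance at most $C\nu\sqrt{KR}$. Hence, for $y_0\ge e^{-L/8}$,
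$$\Pr(|T-y|\le y_0)\le\Pr(|(1+\nu)T-y|\le3y_0)+C\nu\sqrt{KR}+2e^{-L/8}.$$
Take $\nu=\nu_0,2\nu_0,\dots,i\nu_0\le1$. The events on the right are disjoint when $y\nu_0>15y_0$. In that case
$$\Pr(|T-y|\le y_0)\le1/i+Ci\nu_0\sqrt{KR}+2e^{-L/8}.\tag{G.4}$$

If $d$ is bounded, take $y=\mathrm ET\ge c$, $y_0=e^{-L/8}$, $\nu_0=e^{-L/16}$ and $i=2$, with $L$ a large constant. The right side is at most $3/4$, so $\eta\not\to0$.

If $K\le p$ and $p\to\infty$, take $L=C\log(2d)$, so that $KR\lesssim p^{5/3}$. Take $\nu_0=p^{-7/8}$ and let $i\to\infty$ slowly. For each fixed $y_0$, (G.4) tends to zero uniformly over $y\ge p^{0.9}$. To finish (iii), it remains to show that $T/p^{0.9}\to\infty$ in probability.

**Step 5: a lower bound for $T$ when $K\le p\to\infty$.** Put $\sigma(t)=(\tau,0)+ts$ and $\psi(t)=s^Tu(\sigma(t))$, which is nondecreasing. Since $\mathrm E_ss=0$, we have $\mathrm E_s\psi(0)=0$. With $\nu=p^{-0.98}/K$,
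$$KT=\mathrm E_s\{\psi(1)-\psi(0)\}\ge\frac1{2\nu}\mathrm E_s\int_\nu^{1-\nu}\{\psi(t+\nu)-\psi(t-\nu)\}\,dt.\tag{G.5}$$
Fix $J$ with $|\bar\xi|\ge cK$. For all but finitely many $t$, Lemma A.3 shows that $H'=\Theta_{\sigma(t)}H$ has law $\mathcal L_{\alpha+\tau+t\xi}$ and is independent of $x$. Let $G'$ be its conjugate. Since $H'\ge0$, the integrand in (G.5) is at least $\{G'(\nu s)+G'(-\nu s)\}/\nu$.

In $H'$, let $j$ be the extra with the smallest multiplier, so that $c_j\prec1/p$. Choose $u^\circ=(a^\circ,v^\circ)$ orthogonal to all other basis vectors, with $|v^\circ|=1$ and $z_j^Tu^\circ<0$. Up to sign, $v^\circ$ depends only on the within-level differences of the other marks. Under the reference law, these are independent of their level means and of $x_j$. Hence $|a^\circ|_\infty\prec1$ and $z_j^Tu^\circ\prec1$.

Put $r=p^{-0.01}/K$. With probability $1-o(1)$, uniformly in $t$ and $J$, the following both hold.

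- $N(ru^\circ)=0$, since the mean number of contributing points is at most $CrK(1+|a^\circ|_\infty)$.
- $|s^Tu^\circ|\ge Kp^{-0.01}$, since $s^Tu^\circ$ is conditionally normal with variance $\bar\xi^2$.

Then $G'(\nu s)+G'(-\nu s)\ge r(\nu|s^Tu^\circ|-c_j|z_j^Tu^\circ|)$, and the first term dominates. So the integrand in (G.5) is at least $p^{-0.02}/2$ with probability $1-o(1)$. By Markov's inequality, with probability tending to one over $H$, this holds on at least half of the mass of the pairs $(t,s)$ with $|\bar\xi|\ge cK$. Thus (G.5) gives $T\ge cp^{0.96}$, which completes (iii).

For the necessity in (i), take a subsequence with $\lambda\ge c$. Along a further subsequence, either $d$ is bounded, or (ii) applies, or (iii) applies. In each case $\eta\not\to0$. ∎

**Proof of Corollary 3.1.** The differences $p-p_m$ are bounded, so part (i) follows from Theorem 3.2(i).

Let $\lambda\to\infty$. By independence and Theorem 3.2(iii), the gap $\Delta$ between the two smallest values of $p_m+\eta_m$ diverges in probability. The component $Z_\perp$ of $Z$ orthogonal to $\bigcap_m\mathcal S_m$ is $O_p(1)$, and
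$$\mathcal C(w)-\mathcal C(e_{m^*})\ge(1-w_{m^*})(2\Delta-4|Z_\perp|^2).$$
So $e_{m^*}$ is the unique minimizer with probability tending to one. The limit $1/M$ follows from exchangeability when the $p_m$ are equal, and from Theorem 3.2(ii) when $K\ge p$. ∎
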